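# Parametric analysis of setup cost in the stochastic lot-sizing model with stationary data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how optimal decisions depend on the setup cost in the finite-horizon $(s,S)$ model with backlogging, stationary linear costs and independent, identically distributed integer demands. If the demand distribution is listed explicitly, this model is solvable in polynomial time for every fixed setup cost. We show that its exact parametric analysis is nevertheless intractable. For every even horizon $T\ge4$ there is a distribution on $O(T^2)$ values for which the optimal first lot size switches $2^{T/2-2}$ times between two consecutive integers as the setup cost increases. With a suitable distribution and horizon, this lot size evaluates any given Boolean circuit on digits of the setup cost. Deciding whether a first lot size is optimal throughout an interval of setup costs is coNP-complete. Optimizing a convex quadratic investment in setup cost reduction exactly is NP-hard. If stock may be returned at cost, the familiar structure reappears: cost is convex in the number of setups, optimal setup periods interlace, and the value function has polynomially many pieces.

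*Keywords:* Stochastic lot-sizing; $(s,S)$ policies; Parametric analysis; Stability; Computational complexity

## 1. Introduction

Porteus [1] and Zangwill [2] asked how a production plan responds to cheaper setups, and how much should be spent on making them cheaper. For the model of Wagner and Whitin [3] these questions are well understood. Richter [4] and Chand and Vörös [5] computed the setup costs for which a plan stays optimal. Van Hoesel and Wagelmans [6] showed that, in the absence of speculative motives, optimal plans with $k$ and $k+1$ setups interlace and the optimal cost is convex in $k$. They compute a stability interval in linear time and the value function, which has at most $T$ pieces, in $O(T^2)$ time. Related results hold for paths in Monge graphs [7], where an optimal path with a prescribed number of arcs can now be found in $O(T\log T)$ time [8]. The paper [6] closes by asking whether its findings survive backlogging.

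We take up this question in the standard model with backlogging and random demand, that of Scarf [9]. We keep all costs and the demand distribution constant over time, so prices offer no incentive to speculate. An $(s,S)$ policy is optimal, and bounds on its parameters are classical [10,11]. One might therefore expect an orderly dependence on the setup cost.

We prove the opposite. With the setup cost as its only input, the dynamic programming recursion of this model can carry out any computation composed of affine operations and positive parts (Theorem 1). This yields exponentially many breakpoints, a coNP-complete stability problem and an NP-hard investment problem (Theorems 2–4). We also locate the cause: the model cannot undo production. When returns are allowed, convexity and interlacing hold for any finite demand process, with backlogging and a constant capacity (Theorem 5).

Some earlier results are close in spirit. Sahin [12] observed that the long-run cost of an $(s,S)$ policy need not be unimodal in $S-s$. Halman et al. [13] proved stochastic single-item inventory control hard when nonstationary demands are written in binary, so that the state space is exponential. Here the state space is polynomial, and the difficulty comes from varying one number. Exponentially many breakpoints are known for parametric linear programs and network flows [14,15], and general Markov decision processes can evaluate circuits [16]. Those constructions are free to design the constraints or the individual transitions, whereas we can choose only one demand distribution. We know of no earlier result of this kind for the setup cost. Techniques that we borrow are credited where they are used.

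Section 2 describes the model and derives a recursion for a class of instances. Section 3 contains the main construction. Its consequences and the model with returns are treated in Section 4, and Section 5 discusses limitations and open questions.

## 2. The stochastic lot-sizing problem with stationary data

An instance is specified by

- $T$: the number of periods,
- $K$: the setup cost,
- $h,p>0$: the unit holding and backlogging costs per period,
- $D$: the demand in a period, a random variable on $\{0,\dots,\bar D\}$, given by the list of its $\bar D+1$ rational probabilities.

Demands in different periods are independent, and the initial inventory is zero. In each period the inventory may be raised at cost $K$, after which demand occurs. Unit production costs and terminal costs are zero. Write $x^+=\max\{x,0\}$ and $L(y)=E[h(y-D)^++p(D-y)^+]$. The optimal cost $V_n(x)$ with inventory $x$ and $n$ periods to go satisfies $V_0=0$ and

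$$G_n(y)=L(y)+EV_{n-1}(y-D),\qquad V_n(x)=\min\Big\{G_n(x),\ K+\min_{y>x}G_n(y)\Big\}.$$

Inventories are integers, and only those between $-T\bar D$ and $T\bar D$ matter. For fixed $K$ the recursion therefore takes polynomial time. We call $F(K)=V_T(0)$ the *value function*. The cost of a policy is affine in $K$, with the expected number of setups as its slope, so $F$ is concave and piecewise linear. The recursion also gives

$$V_n(x)\le K+V_n(y)\quad\text{for }x\le y.\tag{1}$$

All our constructions use

$$h=2,\qquad p=198,\qquad K\in I=[1,\,1.0001].$$

Take an integer $N$, probabilities $q_1,\dots,q_N$ with sum at most $0.984$, and numbers $0\le c_1\le\dots\le c_N\le1$. Define a distribution on $\{1,\dots,2N+1\}$ by

$$\Pr(D=i)=q_i,\qquad \Pr(D\le N+i)=\frac{198+c_i}{200}\qquad(i=1,\dots,N).$$

An inventory of $N+1+y$ units will be called *level* $y$. In particular, the initial level is negative. Put $\ell(y)=L(N+1+y)-L(N+1)$. Since $L(x+1)-L(x)=200\Pr(D\le x)-198$, we have

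$$\ell(y)\ge1.2\ \ (y<0),\qquad \ell(y)=c_1+\dots+c_y\ \ (0\le y\le N),\qquad \ell(y)\ge\ell(N)+2\ \ (y>N).$$

For these instances we write $V_n$ and $G_n$ as functions of the level, with $\ell$ in place of $L$. This only removes a constant from the cost of each period.

Let $D^{(\tau)}$ be the total demand in $\tau$ periods. For $0\le y\le N$ define $P_\tau(y)=\Pr(D^{(\tau)}\le y)$ and

$$H_n(y)=\sum_{\tau=0}^{n-1}E\big[\ell(y-D^{(\tau)})\,\mathbf 1\{D^{(\tau)}\le y\}\big].$$

Define $B_n$ and $t_n$ recursively by

$$B_n(y)=\sum_{\tau=1}^{n-1}P_\tau(y)\,t_{n-\tau}-H_n(y),\qquad t_n=K-\max_{0\le y\le N}B_n(y).\tag{2}$$

**Lemma 1.** *Let $K\in I$ and suppose that $n\ge1$ periods remain. At a non-negative level it is optimal not to produce. At a negative level the optimal decisions are exactly those that produce up to a maximizer of $B_n$, and the optimal cost is $M_n=t_1+\dots+t_n$.*

**Proof.** The first assertion follows by an argument of Veinott [11]: if $0\le x<y$, then $\ell(x)\le\ell(y)$, so (1) gives $G_n(x)\le K+G_n(y)$.

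For the second we use induction, with $M_0=0$. If $y>N$, then (1) gives $G_n(y)\ge G_n(N)+2-K>G_n(N)$. If $y\le0$, then $G_n(y)=\ell(y)+M_{n-1}$, because $D\ge1$. Hence $G_n(y)>K+G_n(0)$ for $y<0$. From a negative level one must therefore produce up to a level in $\{0,\dots,N\}$.

From such a level $y$ it is optimal to wait until the level is negative again. Thus

$$G_n(y)=H_n(y)+\sum_{\tau=1}^{n}\big(P_{\tau-1}(y)-P_\tau(y)\big)M_{n-\tau}=M_{n-1}-B_n(y),\tag{3}$$

where the last step is summation by parts. The optimal cost is $K+M_{n-1}-\max B_n=M_n$. □

## 3. Parametric analysis

A *network* with $m$ nodes is a sequence of functions of $K$ of the form

$$v_j=\beta_jK+\gamma_j-\sum_{k<j}a_{jk}z_k,\qquad z_j=v_j^+\qquad(j=1,\dots,m),$$

with rational coefficients. A *bound* for the network is an integer $A\ge1$ such that $|\beta_j|+|\gamma_j|+\sum_k|a_{jk}|\le A$ for all $j$. The network is *one-signed* if all $a_{jk}\ge0$. Until Theorem 1 we fix a one-signed network and a bound $A$.

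Our aim is an instance in which, with $j+3$ periods to go, the gain from producing one further unit is a positive multiple of $v_j$. By (2), such a gain is a non-negative combination of earlier values $t_n$, minus a constant. If every $t_n$ were non-decreasing in $K$, all gains would be monotone, and nothing could oscillate.

The slope of $t_n$ is the increase in the expected number of setups when the horizon grows from $n-1$ to $n$. With known demand and no speculative motives, a longer horizon never calls for fewer setups (cf. [6, Lemma 3]). With random demand it can. We first arrange that $t_3$ decreases in $K$, and then use this single negative slope to cancel all unwanted terms in $K$.

Put

$$T=m+3,\quad r=2m+1,\quad U=100Tr,\quad N=14U,$$

$$\eta=\frac{10^{-6}}{UT^3},\qquad \varepsilon=(T+1)\eta,\qquad \delta=\frac{10^{-5}}U.$$

Note that $T^2\varepsilon\le\delta$. Demands of at most $N$ units are of three kinds, and probabilities are added when sizes coincide.

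- *Ordinary demands* have sizes $5U$, $7U$ and $14U$, with probabilities $0.02$, $0.20$ and $0.76$.
- A *tick* has size $r$ and probability $\eta$.
- For $1\le e\le r$ and $1\le\tau\le T$, the *marker* $(e,\tau)$ has size $5U+e-(\tau-1)r$ and probability $\pi(e,\tau)$. We require $\sum_e\pi(e,\tau)=\eta$ for every $\tau$.

Ticks and markers have total probability $\varepsilon$, and every marker lies between $4.99U$ and $5.01U$.

The levels $5U,\dots,5U+2m$ form the *window*. Given $0\le b_1\le\dots\le b_m$ with $2\sum_jb_j\le\eta$, set

$$c_i=0\ \ (i\le5U),\qquad c_{5U+2j-1}=c_{5U+2j}=b_j,\qquad c_i=\frac{0.104}{U}\ \ (5U+2m<i<N).$$

Finally, choose $c_N$ such that

$$H_3(N)=0.989.\tag{4}$$

This choice is admissible. The number $H_3(N)-c_N$ does not depend on $c_N$, is non-negative, and is at most

$$0.104\,(9+0.02\cdot4+0.2\cdot2)+2\eta+3\varepsilon<0.987.$$

Hence $0.104/U<0.002\le c_N\le1$. The next two lemmas hold for every choice of $\pi$ and $b$ that meets these requirements.

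**Lemma 2.** *Let $K\in I$. Then $t_1=K$, and $0.979\le t_n\le0.9806$ for $2\le n\le T$. The unique maximizer of $B_3$ is $N$. For $n=2$ and for $4\le n\le T$, all maximizers of $B_n$ lie in the window.*

**Proof.** Since $B_1=-\ell$, we have $t_1=K$. Let $n\ge2$ and assume the statement for smaller indices. Demand sequences that contain a tick or a marker contribute between $0$ and $\sum_{\tau<T}\tau\varepsilon K\le\delta$ to the sum in (2). Two ordinary demands add up to $10U$, $12U$ and $14U$ with probabilities $0.0004$, $0.008$ and $0.04$, and otherwise exceed $N$. Three ordinary demands always exceed $N$.

Because $H_n(5U)=0$, we have $B_n(5U)\ge0.02t_{n-1}$. Using $H_n(y)\ge\ell(y)$ and $2m\le U/100$, we obtain the following bounds.

| Level | Upper bound on $B_n(y)-0.02t_{n-1}-\delta$ |
|---|---|
| $y<5U$ | $-0.02t_{n-1}$ |
| window | $0$ |
| $5U+2m<y<7U$ | $-0.104/U$ |
| $7U\le y<10U$ | $0.2K-0.104\cdot1.99$ |
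| $10U\le y<N$ | $0.2084K-0.104\cdot4.99$ |

Outside the window these bounds are below $-\delta$. So only $N$ can compete with the window. With $t_0=0$,

$$B_n(N)-0.02t_{n-1}=0.96t_{n-1}+0.0484t_{n-2}-H_n(N)+\delta_n,\qquad0\le\delta_n\le\delta.\tag{5}$$

For $n=2$ we have $H_2(N)\ge0.104(8.99+0.2\cdot1.99)>0.976$, so (5) is negative. Hence $0.98K-\delta\le t_2\le0.98K$.

For $n=3$, (4) shows that (5) is at least $0.9892K-0.989-\delta>\delta$. So $N$ is the unique maximizer, and $t_3$ is within $\delta$ of $0.989-0.0088K$.

For $n\ge4$ we have $H_n(N)\ge H_3(N)$, so (5) is at most $1.0084\cdot0.9806-0.989+\delta<0$. Then $t_n$ is within $\delta$ of $K-0.02t_{n-1}$.

In all three cases $t_n$ lies in the stated range. □

Define

$$w(e,\tau)=\tau\eta^{\tau-1}\pi(e,\tau),\qquad Q_\tau=\big(1+\tau(T-\tau)\big)\eta^\tau+0.02\cdot\mathbf 1\{\tau=1\}.$$

**Lemma 3.** *We have $P_1(N)=0.98+\varepsilon$ and $P_2(N)=(0.22+\varepsilon)^2$. For $0\le e\le2m$ and $1\le\tau,n\le T$,*

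$$P_\tau(5U+e)=Q_\tau+\sum_{e'=1}^{e}w(e',\tau),\qquad H_n(5U+e)=\ell(5U+e).$$

**Proof.** The value of $P_1(N)$ is immediate. Two demands have sum at most $N$ exactly when both are at most $7U$, which gives $P_2(N)$.

A sum of $\tau$ demands can be at most $5U+e$ in only three ways. It may be a single ordinary demand $5U$. It may consist of $\tau$ ticks. Or it may consist of $\tau-1$ ticks and one marker $(e',\tau')$, in which case it equals $5U+e'+(\tau-\tau')r$. The latter is at most $5U+e$ exactly when $\tau'>\tau$, or $\tau'=\tau$ and $e'\le e$. Adding the probabilities gives the formula.

Finally, every demand is at least $r$, so it leads from the window to a level below $5U$. Only the term $\tau=0$ of $H_n$ remains. □

By Lemma 3, the gain from the $e$th unit in the window is

$$\Delta_n(e):=B_n(5U+e)-B_n(5U+e-1)=\sum_{\tau=1}^{n-1}w(e,\tau)\,t_{n-\tau}-c_{5U+e}.\tag{6}$$

We assign two units to node $j$. Unit $2j-1$ becomes profitable when $j+3$ periods remain, and unit $2j$ then represents $v_j$. Put

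$$S_j=5U+2j-1,\qquad\chi=\frac{\eta^T}{5T^2},\qquad\sigma=\frac{\chi}{1000\,TA}.$$

**Lemma 4.** *One can choose $\pi$ and $b$ in polynomial time such that, for all $K\in I$ and $1\le j\le m$, every maximizer of $B_{j+3}$ belongs to $\{S_j,S_j+1\}$ and*

$$B_{j+3}(S_j+1)-B_{j+3}(S_j)=\sigma^jv_j(K).\tag{7}$$

*Moreover, $t_1,t_2,t_3$ are affine on $I$. For given $A$, the choice of $\pi$ does not depend on $\gamma_1,\dots,\gamma_m$.*

**Proof.** *Choice of the data.* Let

$$\kappa=(0.98+\varepsilon)(1-Q_1)+(0.22+\varepsilon)^2-1,$$

which lies between $0.008$ and $0.01$. Put

$$\alpha_{jk}=a_{jk}\sigma^{j-k},\qquad \mu_j=\kappa j\chi+\sigma^j\beta_j-\sum_{k<j}\alpha_{jk}.$$

Regard

$$u_k=t_{k+3}+\sum_{\tau=1}^{k+2}P_\tau(S_k)\,t_{k+3-\tau},\qquad W_j=\sum_{k<j}\alpha_{jk}u_k+j\chi\,t_3+\mu_jt_1$$

as linear forms in the symbols $t_1,t_2,\dots$. For $j=1,\dots,m$ in turn, define

$$w(2j-1,j+2)=3j\chi,$$

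$$w(2j,\tau)=\text{the coefficient of }t_{j+3-\tau}\text{ in }W_j\quad(1\le\tau\le j+2),$$

$$b_j=0.989\,j\chi+\sum_{k<j}\alpha_{jk}\,\ell(S_k)-\sigma^j\gamma_j.$$

All other $w(e,\tau)$ with $e\le2m$ are zero. The definition is not circular: by Lemma 3, $P_\tau(S_k)$ and $\ell(S_k)$ are determined by the choices for nodes $1,\dots,k$. The numbers $w$ do not involve the $\gamma_j$.

We check admissibility inductively, using $\sigma A=\chi/(1000T)$. We have $0<\mu_j<0.02j\chi$. The coefficients of $u_k$ are non-negative with sum at most $T$, and $0\le\ell(S_k)\le1$. It follows that

$$w(2j,\tau)\ge0,\qquad\sum_\tau w(2j,\tau)\le1.1j\chi,\qquad|b_j-0.989j\chi|\le0.001\chi.\tag{8}$$

So the $b_j$ increase, $0.9j\chi\le b_j\le j\chi$, and $2\sum_jb_j\le\eta$. Also $\sum_{e\le2m}w(e,\tau)\le5T^2\chi=\eta^T$. The corresponding probabilities $\pi(e,\tau)$ therefore sum to at most $\eta$, and we give the remainder to $\pi(r,\tau)$.

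The recursions for $w$ and $b$ are linear, have depth $m$, and have coefficients of polynomial length. All data can thus be computed in polynomial time.

*Location of the maximizers.* If $n<j+3$, then $\Delta_n(2j-1)=-b_j<0$. By (6), (8) and Lemma 2, also

$$\Delta_n(2j-1)+\Delta_n(2j)\le1.1j\chi K-1.8j\chi<0.$$

If $n\ge j+3$, then $\Delta_n(2j-1)\ge3j\chi\cdot0.979-j\chi>j\chi$, while $\Delta_n(2j-2)\ge-j\chi$ for $j\ge2$.

Now take $n=j+3$. The first pair of inequalities, applied to the nodes after $j$, shows that $S_j+1$ is strictly better than all higher levels in the window. The second pair, applied to nodes $1,\dots,j$, shows that $S_j$ is strictly better than all lower ones. Lemma 2 excludes the levels outside the window.

*The gains.* For $n=2$ the first pair of inequalities applies to every node, so $5U$ maximizes $B_2$. Together with Lemmas 2 and 3 and (4), this gives

$$t_1=K,\qquad t_2=(1-Q_1)K,\qquad t_3=0.989-\kappa K.$$

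Suppose that (7) holds for all $k<j$. Then $t_{k+3}=K-B_{k+3}(S_k)-\sigma^kz_k$, which by (2) means that

$$u_k=K+\ell(S_k)-\sigma^kz_k.$$

Substituting in (6), we find

$$\Delta_{j+3}(2j)=W_j-b_j=\sigma^j\Big(\beta_jK+\gamma_j-\sum_{k<j}a_{jk}z_k\Big).$$

This proves (7) by induction. □

We can now state the main result, in which the coefficients may have either sign.

**Theorem 1.** *Given a network with $m$ nodes and a bound $A$, one can construct in polynomial time an integer $S$ and an instance with $T=2m+2$, $h=2$, $p=198$ and $\bar D=O(m^2)$ such that the following holds for all $K\in I$.*

(a) *The unique optimal lot size in period 1 is $S$ if $v_m(K)<0$, and $S+1$ if $v_m(K)>0$.*

(b) *The value function is $F(K)=F_0(K)-\sum_j\omega_jz_j(K)$, where $F_0$ is affine, $0<\omega_1\le10^{-6}$ and $0<\omega_{j+1}\le\omega_j/100$. Both $F_0$ and the $\omega_j$ are computable in polynomial time. For given $A$, the $\omega_j$ do not depend on $\gamma_1,\dots,\gamma_m$.*

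**Proof.** First consider a one-signed network and the instance above, with horizon $m+3$. Part (a) follows from Lemmas 1 and 4, with $S=N+1+S_m$. For $n=j+3$, equations (3) and (7) give

$$M_n=K+\ell(S_j)-\sigma^jz_j+\sum_{\tau=1}^n\big(P_{\tau-1}(S_j)-P_\tau(S_j)\big)M_{n-\tau}.$$

Since $M_0,\dots,M_3$ are affine, repeated substitution expresses $M_{m+3}$ as an affine function minus $\sum_j\psi_j\sigma^jz_j$. To interpret $\psi_j$, consider the policy that produces up to $S_k$ whenever the level is negative and $k+3$ periods remain. Then $\psi_j$ is its probability of a setup with $j+3$ periods to go.

Clearly $\psi_m=1$. For $j<m$, a demand of at least $7U$ in the preceding period forces a setup, so $\psi_j\ge1/2$. The $\psi_j$ are determined by the $P_\tau(S_k)$, and hence do not depend on the constant terms of the network.

Now consider an arbitrary network. By induction $|v_j|\le2A^j$ on $I$. Put $\bar z=2A^m$, and insert after each node $k<m$ a node with output $\bar z_k=(\bar z-z_k)^+=\bar z-z_k$. Whenever $a_{jk}<0$, replace $-a_{jk}z_k$ by $|a_{jk}|\bar z-|a_{jk}|\bar z_k$. The result is a one-signed network with $2m-1$ nodes and bound $A(1+\bar z)$, to which we apply the first part.

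After eliminating the $\bar z_k$ from the value function, the weight of $z_j$ is

$$\omega_j=\psi_{2j-1}\sigma^{2j-1}-\psi_{2j}\sigma^{2j},$$

with the last term absent for $j=m$. This lies between $\sigma^{2j-1}/4$ and $\sigma^{2j-1}$. Since $\sigma<10^{-6}$, part (b) follows. □

## 4. Complexity and structural results

We now turn to the topics treated for known demand in [6]: stability regions, the value function and convexity. Write $\theta=10^4(K-1)$, so that $\theta$ ranges over $[0,1]$. Networks can form absolute values and minima, since $|x|=2x^+-x$ and $\min\{x,y\}=x-(x-y)^+$.

### 4.1. Stability regions

With known demand, the setup costs for which a plan is optimal form an interval. With random demand a planner commits only to the first lot size, and its region of optimality can have exponentially many components.

**Theorem 2.** *For every even $T\ge4$ there is an instance with $\bar D=O(T^2)$ in which the optimal first lot size switches $2^{T/2-2}$ times between two consecutive integers as $K$ traverses $I$. Between switches it is unique. Every switch is a breakpoint of the value function.*

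**Proof.** We iterate the tent map, a standard device in the study of neural networks [17]. Let $m=T/2-1$, $x_0=2\theta-1$ and $x_{i+1}=2|x_i|-1$. The functions $v_j=x_{j-1}$ form a network. The function $v_m$ has $2^{m-1}$ linear pieces, each running between $-1$ and $1$. Theorem 1(a) gives the switches.

If $F$ were linear near a switch, a policy optimal just to its left would also be optimal just to its right. This contradicts the uniqueness of the first lot size. □

The pattern of switches can also be prescribed.

**Theorem 3.** (a) *Given a Boolean circuit $\mathcal C$ with $n$ inputs, one can construct in polynomial time an instance and an integer $S$ with the following property. For every $j\in\{0,\dots,2^n-1\}$, the unique optimal first lot size at $\theta=j/2^n$ is $S+\mathcal C(j)$, where $\mathcal C$ is applied to the binary digits of $j$.*

(b) *It is coNP-complete to decide whether a given first lot size is optimal for all $K\in I$, even if $h=2$ and $p=198$.*

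**Proof.** Put $J_n=2^n\theta$ and, for $i=n-1,\dots,0$,

$$\xi_i=(J_{i+1}-2^i+1)^+-(J_{i+1}-2^i)^+,\qquad J_i=J_{i+1}-2^i\xi_i.$$

At $\theta=j/2^n$ the $\xi_i$ are the binary digits of $j$. On Boolean values, negation is $1-x$ and conjunction is $(x+y-1)^+$. Hence there is a network of polynomial size with $v_m=\mathcal C(j)-1/2$ at these points. Theorem 1 yields (a).

For (b), take a formula in conjunctive normal form. Represent the two literals of variable $i$ by $(2\xi_i-1)^+$ and $(1-2\xi_i)^+$. For any $K$, at most one of the two is positive. Add up the literals in each clause, and let $v_m$ be the smallest of these sums minus $1/2$. If the formula is unsatisfiable, then $v_m=-1/2$ throughout $I$. If it is satisfiable, then $v_m\ge1/2$ at some $\theta=j/2^n$. So $S$ is optimal throughout $I$ exactly when the formula is unsatisfiable.

It remains to show membership in coNP. Let $F_S$ be the optimal cost when the first lot size is fixed at $S$. Both $F$ and $F_S$ are minima of the costs of finitely many deterministic Markov policies. These costs are affine in $K$, with coefficients of polynomial length. If $F_S>F$ somewhere in $I$, this is also true at an endpoint of $I$ or at a breakpoint of one of the two functions. Such a point has polynomial length and can be checked by dynamic programming. □

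### 4.2. The value function and investment in setup cost reduction

Suppose that an investment $R(K)$ is needed to attain setup cost $K$, as in [1,2]. One wishes to minimize $R(K)+F(K)$. With known demand and quadratic $R$, it suffices to examine each of the at most $T$ pieces of the value function. Theorem 2 rules out this method for random demand. The next theorem shows that no other method is efficient unless P = NP, although there is only one variable and the objective is easy to evaluate.

**Theorem 4.** *Given an instance with $h=2$ and $p=198$, and a convex quadratic function $R$ that decreases on $I$, it is NP-hard to compute $\min_{K\in I}\{R(K)+F(K)\}$ exactly.*

**Proof.** We reduce from the maximum cut problem [18]. Encoding binary choices in one number by means of a quadratic term is an idea of Pardalos and Vavasis [19]. Identity (9) below is a version of the expansion of $x^2$ used in [20].

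Take a graph with vertices $0,\dots,n-1$ and edge set $\mathcal E\ne\emptyset$, and replace each edge by two opposite arcs. For numbers $g_i,\rho_a\in(0,1]$ to be chosen later, define

$$x_0=\theta-\tfrac12,\qquad x_{i+1}=|x_i|-g_i,\qquad s_a=x_i^++(-x_k)^+\ \text{ for each arc }a=(i,k).$$

The functions $x_0,\dots,x_{n-1}$, followed by the functions $s_a-\rho_a$, form a network. The numbers $g_i$ and $\rho_a$ affect only its constant terms, and one bound $A$ serves for all choices. By Theorem 1(b), we can compute the weights $\omega_i$ and $\omega_a$ of these nodes before choosing $g_i$ and $\rho_a$. Up to an affine function,

$$F=-\sum_i\omega_ix_i^+-\sum_a\omega_as_a+\sum_a\omega_a\min\{s_a,\rho_a\}.$$

In the first two sums substitute $(\pm x_i)^+=(|x_i|\pm x_i)/2$, and then $x_i=|x_{i-1}|-g_{i-1}$ for $i\ge1$. These sums become $-\sum_{i<n}f_i|x_i|$ plus an affine function, where the $f_i$ depend only on the weights. Each $f_i$ differs from $\omega_i/2$ by at most the sum of all later weights, which is at most $\omega_i/99$. Hence $f_i>0$ and $f_{i+1}\le f_i/4$.

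Choose

$$\nu=2f_0,\quad g_i=\frac{f_i}{2\nu},\quad g=g_{n-1},\quad \rho=\min\Big\{\frac{\nu g^2}{8|\mathcal E|},\ \frac g2\min_a\omega_a\Big\},\quad\rho_a=\frac\rho{\omega_a}.$$

Summing the equations $x_i^2-x_{i+1}^2=2g_i|x_i|-g_i^2$ gives

$$\nu x_0^2=\nu x_n^2+\sum_{i<n}f_i|x_i|-\nu\sum_{i<n}g_i^2.\tag{9}$$

We can therefore compute a function $R$, equal to $\nu x_0^2$ plus an affine function, such that

$$R+F=\nu x_n^2+\sum_a\min\{\omega_as_a,\rho\}.\tag{10}$$

If $|x_n|>g/2$, then (10) exceeds $2|\mathcal E|\rho$. Otherwise, downward induction on $|x_i|=g_i+x_{i+1}$ gives $g_i/2\le|x_i|\le3g_i/2$ for all $i<n$. The term of arc $(i,k)$ is then zero if $x_i<0<x_k$, and $\rho$ in every other case. So (10) equals $\nu x_n^2+\rho(2|\mathcal E|-c)$, where $c$ is the size of the cut defined by the signs of the $x_i$.

Every sign pattern occurs with $x_n=0$. Indeed, solving $x_i=\pm(g_i+x_{i+1})$ downwards gives $|x_0|\le3/8$, which corresponds to an interior point of $I$. The minimum of (10) is thus $\rho(2|\mathcal E|-c^*)$, where $c^*$ is the size of a maximum cut.

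Finally, we check that $R$ decreases. All slopes of $F$ on $I$ are at least 1, because period 1 has a setup. At an interior minimizer of $R+F$ we therefore have $R'\le-1$. Over $I$ the derivative $R'$ varies by $2\cdot10^4\nu<1$, so it is negative throughout. □

### 4.3. Convexity and interlacing when stock can be returned

We now allow stock to be returned at any time, without a setup and at the current unit production cost. In the model of Section 2 this amounts to free disposal. Stationarity and independence are no longer needed.

Consider any finite scenario tree. A policy specifies, from the information available at the start of period $t$, the number $Y_t$ of setups and the net production $X_t$ in periods $1,\dots,t$. With a constant capacity $C\in(0,\infty]$, the constraints are

$$Y_0=X_0=0,\qquad Y_t-Y_{t-1}\in\{0,1\},\qquad X_t-X_{t-1}\le C\,(Y_t-Y_{t-1}),$$

where $\infty\cdot0=0$. If $C$ is an integer or infinite, the $X_t$ may be restricted to integers. The objective is

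$$E\sum_{t=1}^T\big[(K_t-\lambda)(Y_t-Y_{t-1})+\varphi_t(X_t)\big].$$

Here $K_t-\lambda$ is the setup cost. The function $\varphi_t$ is convex, may depend on the scenario, and may take the value $+\infty$. It includes holding, backlogging and linear production costs. We assume that each minimum below is attained if some policy has finite cost. Let $TC(k)$ be the optimal cost for $\lambda=0$ with exactly $k$ setups in every scenario, where a setup need not be used.

**Theorem 5.** *In the model with returns the following holds.*

(a) *The function $TC$ is convex.*

(b) *Let $TC(k)$ and $TC(k+1)$ be finite. For every optimal policy with $k$ setups there is an optimal policy with $k+1$ setups such that their setup periods $\tau_i$ and $\tau_i'$ satisfy, in every scenario,*

$$\tau_1'\le\tau_1\le\tau_2'\le\dots\le\tau_k\le\tau_{k+1}'.$$

(c) *Let $Y$ and $Y'$ belong to optimal policies of finite cost for $\lambda$ and $\lambda'\ge\lambda$, with no restriction on the number of setups. Then $\min\{Y,Y'\}$ and $\max\{Y,Y'\}$ belong to optimal policies for $\lambda$ and $\lambda'$, respectively.*

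**Proof.** Put $Z_t=CY_t-X_t$. If $C=\infty$, use instead an integer that exceeds all lot sizes of the two policies being compared. The capacity constraint says exactly that $Z$ is non-decreasing. In these variables we can apply the exchange argument familiar from multimodularity and $L^\natural$-convexity [21,22].

For two policies and $j\in\{0,1\}$, define in each period and scenario

$$Y^\wedge=\min\{Y+j,Y'\},\qquad Z^\wedge=\min\{Z+jC,Z'\},$$

$$Y^\vee=\max\{Y,Y'-j\},\qquad Z^\vee=\max\{Z,Z'-jC\}.$$

Both new pairs start at zero, satisfy the constraints and use only available information. We have $Y^\wedge+Y^\vee=Y+Y'$ and $X^\wedge+X^\vee=X+X'$. A difference of two minima lies between the two corresponding differences, so $X_t^\wedge$ lies between $X_t$ and $X_t'$. By convexity, the two new policies together cost no more than the two old ones.

For (a), take $j=1$ and optimal policies with $k-1$ and $k+1$ setups. Both new policies have $k$ setups.

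For (b), take optimal policies $Y$ and $Y'$ with $k$ and $k+1$ setups. For either value of $j$, one new policy has $k$ setups and the other has $k+1$, so both are optimal. Using $j=0$, we may replace $Y'$ by $Y^\vee\ge Y$. Using $j=1$ next, we obtain $Y\le Y^\wedge\le Y+1$, which is the asserted interlacing.

For (c), take $j=0$. Evaluate the first new policy at $\lambda$ and the second at $\lambda'$. Since $Y_T^\vee\ge Y_T'$, their total cost is at most the sum of the two optimal values. So both are optimal. □

**Corollary 1.** *If free disposal is added to the model of Section 2, the value function has $O(T^3\bar D^2)$ linear pieces on $K>0$. The problems in Theorems 3(b) and 4 are then solvable in polynomial time.*

**Proof.** At inventory $x$ it is never optimal to move below $\min\{x,0\}$ or above $T\bar D$. So only inventories in $[-T\bar D,T\bar D]$ occur. In each state select an optimal decision without a setup if possible and, subject to this, with the highest resulting inventory.

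Apply Theorem 5(c) to the problem that starts in a given state. Once the selected decision has no setup, it has none for all larger $K$. If the selected decisions for two values of $K$ have $Y_1=Y_1'$, then $X_1^\wedge=\max\{X_1,X_1'\}$ is optimal for the larger value. So the selected inventory is non-decreasing in $K$ as long as the setup decision is unchanged.

Each of the $O(T^2\bar D)$ states therefore changes its decision $O(T\bar D)$ times, and $F$ is linear between changes. The same bound holds when the first decision is fixed. The method of Eisner and Severance [23] constructs these functions in polynomial time, after which both problems can be solved piece by piece. □

When demands $d_t\ge0$ are known, write $d_{1t}=d_1+\dots+d_t$. There is no speculative motive, either to hold stock or to backlog, if every $\varphi_t$ is minimized at $d_{1t}$.

**Corollary 2.** *With known demands and no speculative motives, Theorem 5 also holds when returns are forbidden. This covers backlogging, convex inventory costs and a constant capacity.*

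**Proof.** It suffices to remove the returns from any plan $(Y,X)$ without changing $Y$ or raising the cost. Consider the feasible plans $(Y,\tilde X)$ in which each $\tilde X_t$ lies between $X_t$ and $d_{1t}$. None costs more than $(Y,X)$. Choose one that minimizes $\sum_t|\tilde X_t-d_{1t}|$.

If $\tilde X_t<\tilde X_{t-1}$, then $\tilde X_{t-1}>d_{1,t-1}$ or $\tilde X_t<d_{1t}$. In the first case we can lower $\tilde X_{t-1}$ slightly, and in the second we can raise $\tilde X_t$ slightly (by one unit in the integer model). Either step preserves feasibility and contradicts the choice of $\tilde X$. □

Corollary 2 answers the backlogging question of [6] for convexity and interlacing. Without capacities, these properties also follow from the Monge structure [7]; see [5] for stationary setup costs.

## 5. Concluding remarks

The structure found by Van Hoesel and Wagelmans survives backlogging, and it survives random demand if stock can be returned. Without returns it fails even when all data are stationary. The optimal policy keeps its $(s,S)$ form, but its parameters can depend on the setup cost in a way that encodes any Boolean circuit.

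Our negative results concern exact optimization over a finite horizon. The demand distribution depends on $T$ and contains exponentially small probabilities, and the two competing lot sizes differ in cost by an exponentially small amount. The results therefore do not preclude good approximations. We leave open whether one fixed distribution can produce exponentially many breakpoints as $T$ grows, whether the reorder point can oscillate as the order-up-to level does, and whether log-concave demand guarantees polynomially many breakpoints.
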